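\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sns}{{S_1,\ldots,S_N}}

\title{Short Proofs of the Markov Basis Theorems for\\
Block Effect Models of Two-way Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov basis connects all contingency tables that share a sufficient
statistic. Ogawa and Takemura proved that the basic moves of a change point
model form its unique minimal Markov basis. We prove this by a short sorting
argument, which also yields their quadratic Gr\"obner basis without any
$S$-polynomial computation. We then give a short proof of their theorem on
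block diagonal effect models by passing to the table of block sums.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An exact test of a log-linear model compares the observed table with the other
tables having the same sufficient statistic. Following Diaconis and Sturmfels
\cite{DS}, one can sample these tables by a random walk whose steps come from a
Markov basis. For a given model, the mathematical task is to prove that the
proposed steps connect all of the tables.

Ogawa and Takemura \cite{OT} did this for two families of two-way models. Their
first main result concerns the change point model, in which the margins and the
sums over a chain of nested rectangles are fixed: the basic moves preserving
these sums form the unique minimal Markov basis. Their proof examines the signs
of the difference of two tables in the innermost rectangle, in three parts of
each later layer, and outside the last rectangle. A second argument, with six
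forms of cubic $S$-polynomials, then gives a Gr\"obner basis. For block diagonal
effect models they obtain a Markov basis of degree at most four from four lemmas
on sign patterns and a final case analysis.

This paper gives simpler proofs of these results in their full generality. For
the change point model we apply basic moves in one fixed direction until none is
left. The part of the resulting table in the innermost occupied rectangle is
then given by a formula in the sufficient statistic. This observation replaces
both the sign analysis and the $S$-polynomials. For block diagonal models we
measure distance between the tables of block sums, so that positions inside a
block play no role in the reduction. The proofs of the Markov basis theorems
rely on no outside result.

Section \ref{sec:setting} fixes the notation and identifies the ideas taken from
earlier work. Section \ref{sec:change} treats the change point model and its
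toric ideal. Sections \ref{sec:common} and \ref{sec:general} treat the common
and the general block diagonal effect models, and Section \ref{sec:remarks}
contains some remarks.

\section{Tables with fixed subtable sums}
\label{sec:setting}

We first set up the language of the proofs and then review related work.

\subsection{Preliminaries}

Let $\cI=\{1,\ldots,R\}\times\{1,\ldots,C\}$. A \emph{table} is an array
$x=(x_{ij})_{(i,j)\in\cI}$ of nonnegative integers. We view it as a multiset of
\emph{units}, with $x_{ij}$ units at the cell $(i,j)$. For $S\subseteq\cI$,
write $x_S$ for the number of units in $S$.

Fix $S_1,\ldots,S_N\subseteq\cI$, and let $A_\sns$ be the linear map that
records the row sums, the column sums and the sums over $S_1,\ldots,S_N$. The
tables with a given image under this map form a \emph{fiber}. The integer arrays
in its kernel are the \emph{moves}, and $\cM_\sns$ denotes the set of moves.

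\begin{definition}
A finite set $\cB=-\cB\subseteq\cM_\sns$ is a Markov basis for $A_\sns$ if any
two tables in a fiber are joined by a sequence of tables whose successive
differences lie in $\cB$.
\end{definition}

A \emph{basic move} replaces two units $(i,j),(i',j')$, where $i\ne i'$ and
$j\ne j'$, by $(i',j),(i,j')$. Here and below we identify a replacement with the
array that it adds to the table. A basic move preserves the margins, but it need
not preserve the subtable sums.

\subsection{Earlier work}

For one subtable, Hara, Takemura and Yoshida \cite{HTY1} determined when the
basic moves suffice, and Ohsugi and Hibi \cite{OH} found quadratic Gr\"obner
bases in those cases by Buchberger's criterion. Aoki and Hibi \cite{AH} later
treated one subtable in a ladder-shaped table. Their method is the closest to
that of Section \ref{sec:change}: they cancel common factors and show that
distinct irreducible monomials lie in distinct fibers, a standard technique for
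which they cite \cite{AHH}. We follow the same plan, but orient the basic moves
in the opposite direction, namely that of the term order in \cite{OT}. With no
subtables this is the classical sorting argument for two-way tables, a mirror
image of the north-west corner rule. What we add is the formula
\eqref{eq:formula}, which handles any number of nested rectangles.

When all blocks are single cells, Theorem \ref{th:common} is due to Hara,
Takemura and Yoshida \cite{HTY2}, and the case of a fixed diagonal is due to
Aoki and Takemura \cite{AT}. From \cite{HTY2,OT} we take the moves, the method
of distance reduction, and the division according to whether the diagonals of
the two tables agree. Our Lemma \ref{lem:diag} replaces their enumeration of
sign patterns by a count in one row and two columns. Lifting moves from a
collapsed table is a familiar device from toric fiber products \cite{Su,RS}. The
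instance we need is proved in Section \ref{sec:common}.

\section{Markov bases for change point models}
\label{sec:change}

This section proves the main theorem and then reads off its algebraic
consequences.

\subsection{The unique minimal Markov basis}

A \emph{rectangle} is the product of a nonempty set of rows and a nonempty set
of columns. Given rectangles $S_1\subseteq\cdots\subseteq S_N\subseteq\cI$, the
change point model of \cite{OT}, which builds on Hirotsu \cite{Hi}, is
\[
 \log p_{ij}=\mu+\alpha_i+\beta_j+\sum_{n=1}^N\gamma_n 1_{S_n}(i,j).
\]
Its sufficient statistic is $A_\sns x$.

\begin{theorem}[{\cite[Theorem 1]{OT}}]\label{th:change}
For nested rectangles $S_1\subseteq\cdots\subseteq S_N$, the basic moves
belonging to $\cM_\sns$ form the unique minimal Markov basis for $A_\sns$.
\end{theorem}

\begin{proof}
Put $S_{N+1}=\cI$. Since the rectangles are nested, we can number the rows and
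columns so that $S_n=\{1,\ldots,r_n\}\times\{1,\ldots,c_n\}$ for all $n$.

Call two units $(i,j),(i',j')$ of a table a \emph{descent} if $i<i'$, $j<j'$,
and replacing them by $(i',j),(i,j')$ preserves all subtable sums. Call a table
\emph{sorted} if it has no descent. The replacement lowers the nonnegative
integer $\sum_{a,b}ab\,x_{ab}$ by $(i'-i)(j'-j)$, so basic moves in $\cM_\sns$
lead from every table to a sorted one. They therefore form a Markov basis
provided that each fiber contains only one sorted table.

Suppose that $x\ne y$ are sorted tables in one fiber. Deleting a common unit
leaves two distinct sorted tables in one fiber, so we may assume that $x$ and
$y$ have no unit in common. Let $n\le N+1$ be the least index with
$m:=x_{S_n}>0$. We claim:
\begin{equation}\label{eq:key}
\begin{minipage}{0.82\textwidth}
if $(i,j)\in S_n$ and $(i',j')$ are units of $x$ with $i<i'$ and $j<j'$,\\
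then $i'>r_n$ and $j'>c_n$.
\end{minipage}
\end{equation}
Otherwise, by symmetry, assume $i'\le r_n$, and exchange the rows of the two
units. For $k<n$ the rectangle $S_k$ holds no unit, so it misses $(i,j)$ and
hence all four cells involved. For $k\ge n$ we have $i,i'\le r_k$, so neither
unit enters or leaves $S_k$. Thus the two units form a descent, which is
impossible. This proves \eqref{eq:key}.

Among the units in rows $1,\ldots,r_n$, let $p_1\ge\cdots\ge p_m$ be the $m$
largest row indices, counted with multiplicity. Among the units in columns
$1,\ldots,c_n$, let $q_1\ge\cdots\ge q_m$ be the $m$ largest column indices.
A unit in rows $1,\ldots,r_n$ but outside $S_n$ lies strictly to the right of
every unit in $S_n$, so by \eqref{eq:key} its row index is at most theirs. Hence
the $m$ units in $S_n$ have row indices $p_1,\ldots,p_m$. Symmetrically, they
have column indices $q_1,\ldots,q_m$. By \eqref{eq:key} again, none of them lies
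strictly below and strictly to the right of another. So the units of $x$ in
$S_n$ are
\begin{equation}\label{eq:formula}
 (p_1,q_m),\ (p_2,q_{m-1}),\ \ldots,\ (p_m,q_1).
\end{equation}
The subtable sums and the margins determine $n$, $m$ and this list. Therefore
$y$ contains the same $m>0$ units, a contradiction.

Finally, the table consisting of two units $(i,j),(i',j')$ with $i\ne i'$,
$j\ne j'$ shares its margins only with the table $(i',j),(i,j')$. If the basic
move between them lies in $\cM_\sns$, these two tables are an entire fiber, and
every Markov basis contains that move. This gives minimality and uniqueness.
\end{proof}

\subsection{Algebraic properties}

Keep the numbering of rows and columns used above, and let $K$ be a field.
Define a homomorphism $\pi$ on $K[X_{ij}:(i,j)\in\cI]$ by
$\pi(X_{ij})=u_iv_jw_n$, where $n\le N+1$ is least with $(i,j)\in S_n$ and
$u_i,v_j,w_n$ are indeterminates. Let $I_\sns$ be its kernel and $R_\sns$ its
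image. Writing $X^x=\prod X_{ij}^{x_{ij}}$, we have $\pi(X^x)=\pi(X^y)$ exactly
when $x$ and $y$ lie in one fiber. Put
\[
 \cG=\{X_{ij}X_{i'j'}-X_{i'j}X_{ij'} : i<i',\ j<j'\}\cap I_\sns .
\]
Take any term order in which the first term of each of these binomials leads.
One example is the lexicographic order with
$X_{RC}\succ X_{R,C-1}\succ\cdots\succ X_{11}$.

\begin{theorem}[{\cite[Theorem 2]{OT}}]\label{th:algebra}
The set $\cG$ is a quadratic Gr\"obner basis of $I_\sns$, and the initial ideal
is square-free. The ring $R_\sns$ is normal and Koszul.
\end{theorem}

\begin{proof}
A monomial $X^x$ is divisible by no leading term of $\cG$ exactly when $x$ is
sorted. So the remainder of any $f\in I_\sns$ on division by $\cG$ is an element
of $\ker\pi$ that is a linear combination of monomials of sorted tables. By the
proof of Theorem \ref{th:change}, $\pi$ sends these to distinct monomials. Hence
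the remainder is zero and $\cG$ is a Gr\"obner basis. Its leading terms are
square-free.

As in \cite{OT}, the last assertion follows from two general facts. The quotient
by a homogeneous toric ideal with a square-free initial ideal is normal
\cite[Proposition 13.15]{St}, and the quotient by a homogeneous ideal with a
quadratic Gr\"obner basis is Koszul \cite{Fr}.
\end{proof}

\section{Markov bases for a common block diagonal effect}
\label{sec:common}

We now turn to the second family of models. Divide the rows into $N$ groups and
the columns into $N$ groups, and give both sets of groups the \emph{labels}
$1,\ldots,N$. The \emph{block} $kl$ consists of the cells with row label $k$ and
column label $l$. Let $S$ be the union of the diagonal blocks $kk$. The model
\[
 \log p_{ij}=\mu+\alpha_i+\beta_j+\gamma 1_S(i,j)
\]
has sufficient statistic $A_Sx$.

All the moves we need are \emph{rotations}, that is, replacements
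\[
 (i_1,j_1),(i_2,j_2),\ldots,(i_d,j_d)\ \longrightarrow\
 (i_1,j_2),(i_2,j_3),\ldots,(i_d,j_1).
\]
We describe a rotation by listing the blocks of its units in order. Type I
consists of the basic moves. The other types are
\[
\begin{array}{llcl}
\text{Type II:}  & kl,\ la,\ ak      &\longrightarrow& ka,\ lk,\ al,\\
\text{Type III:} & kk,\ lb,\ al      &\longrightarrow& kb,\ ll,\ ak,\\
\text{Type IV:}  & kk,\ la,\ kl,\ lb &\longrightarrow& ka,\ ll,\ kb,\ lk,
\end{array}
\]
together with their negatives and transposes. Here $k\ne l$ and
$a,b\notin\{k,l\}$. We allow $a=b$, and rows or columns with the same label may
coincide. Thus a rotation can be performed on \emph{any} units lying in the
blocks on the left.

Each of these is a move of the same type in \cite{OT}. For Type IV, read the
positive cells displayed there in the order
$(i_1,j_1),(i_3,j_3),(i_2,j_2),(i_4,j_4)$. Our Type II is the part of their
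Type II in which the three zeros of the $3\times3$ pattern lie in $S$, and using
fewer moves only strengthens the following statement.\footnote{The statements
in \cite{OT} read ``Types I--VI'', but only Types I--IV are defined there.}

\begin{theorem}[{\cite[Theorem 3]{OT}}]\label{th:common}
The moves of Types I--IV that belong to $\cM_S$ are a Markov basis for $A_S$.
\end{theorem}

The proof uses three lemmas. In all of them, $x$ and $y$ are tables with the
same row and column sums, and $z_{kl}$ is the number of units of $x$ in the
block $kl$ minus the number for $y$. Every row and column of the matrix
$z=(z_{kl})$ sums to zero. Put $\|z\|_1=\sum|z_{kl}|$.

\begin{lemma}\label{lem:within}
If $z=0$, then $x$ and $y$ are connected by basic moves that preserve every
block sum.
\end{lemma}

\begin{proof}
Match each unit of $x$ with a unit of $y$ in the same block. The units with a
given row label have the same multiset of row indices in $x$ as in $y$. So by
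repeatedly exchanging the rows of two units with the same row label, we can give
each unit of $x$ the row of its partner. Each exchange keeps both units in their
blocks, and it either is a basic move or leaves the table unchanged. Then do the
same with the columns.
\end{proof}

When $z_{kl}>0$ we say that $x$ has a \emph{surplus} of $z_{kl}$ units in the
block $kl$ and that $y$ has a \emph{deficit} there. When $z_{kl}<0$ the roles
are reversed. We use the following rule.
\begin{quote}
A rotation of $x$ or of $y$ lowers $\|z\|_1$ if it takes all its units from the
surplus of that table and puts at least one unit into a block where that table
has a deficit.
\end{quote}
Indeed, the $d$ removals and that one insertion lower $\|z\|_1$ by $d+1$, while
the other insertions raise it by at most $d-1$.

\begin{lemma}\label{lem:off}
If $z\ne0$ and all $z_{kk}=0$, then $\|z\|_1$ is lowered by applying to $x$ or
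$y$ a move of Type I or II that involves no diagonal block.
\end{lemma}

\begin{proof}
Start at a positive entry of $z$ and use the zero column and row sums
alternately. This gives off-diagonal entries
\[
 z_{ab}>0,\quad z_{cb}<0,\quad z_{cd}>0,\quad z_{ed}<0,\quad z_{ef}>0 .
\]
If $a\ne d$, apply $ab,cd\to ad,cb$ to $x$. If $b\ne e$, apply $cb,ed\to cd,eb$
to $y$. If $c\ne f$, apply $cd,ef\to cf,ed$ to $x$. If none of these holds, the
three positive entries are $z_{ab},z_{ca},z_{bc}$, so $a,b,c$ are distinct, and
we apply the Type II move $ab,bc,ca\to ac,ba,cb$ to $x$. Each of these moves
satisfies the rule.
\end{proof}

\begin{lemma}\label{lem:diag}
If $z_{kk}>0>z_{ll}$, then $\|z\|_1$ is lowered by applying to $x$ or $y$ a move
of Type III or IV whose diagonal blocks are $kk$ and $ll$.
\end{lemma}

\begin{proof}
Call the labels other than $k$ and $l$ \emph{outer}. If $z_{al}>0$ and
$z_{lb}>0$ for some outer $a$ and $b$, apply $kk,lb,al\to kb,ll,ak$ to $x$. This
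satisfies the rule, since $x$ has a deficit in $ll$.

Otherwise, after transposing if necessary, $z_{al}\le0$ for all outer $a$.
Column $l$ of $z$ then forces $z_{kl}\ge1$, and row $k$ gives
\[
 \sum_{b\text{ outer}}z_{kb}=-z_{kk}-z_{kl}\le-2 .
\]
So $y$ has two surplus units in blocks $kb$ and $kb'$, where $b,b'$ are outer
and possibly equal. Column $k$ provides a label $a\ne k$ with $z_{ak}<0$. Apply
to $y$ the move
\[
\begin{array}{lcll}
 ll,\ kb,\ ak       &\longrightarrow& lb,\ kk,\ al       &\quad\text{if $a$ is outer,}\\
 ll,\ kb,\ lk,\ kb' &\longrightarrow& lb,\ kk,\ lb',\ kl &\quad\text{if $a=l$.}
\end{array}
\]
These are of Types III and IV, with $k$ and $l$ interchanged. Both satisfy the
rule, since $y$ has a deficit in $kk$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:common}]
Let $x$ and $y$ lie in one fiber, so that $\sum_k z_{kk}=0$. As long as $z\ne0$,
Lemma \ref{lem:off} or Lemma \ref{lem:diag} lowers $\|z\|_1$ by a move in
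$\cM_S$. Once $z=0$, Lemma \ref{lem:within} connects the two tables.
\end{proof}

\section{Markov bases for general block diagonal effects}
\label{sec:general}

The same three lemmas cover the remaining models of \cite{OT}. First let each
diagonal block have its own parameter, and write $S_n$ for the block $nn$.

\begin{proposition}[{cf.\ \cite[Proposition 1]{OT}}]\label{prop:own}
The moves of Types I and II that belong to $\cM_\sns$ form the unique minimal
Markov basis for $A_\sns$. For $N=2$ only Type I occurs.
\end{proposition}

\begin{proof}
Within a fiber all $z_{kk}$ vanish, so Lemmas \ref{lem:off} and \ref{lem:within}
give connectivity. Every Markov basis contains the basic moves in $\cM_\sns$, as
in the proof of Theorem \ref{th:change}. A move of Type II needs three labels.
The fiber of the three units it removes consists of the $3\times3$ permutation
matrices with zero diagonal, on rows and columns labelled $k,l,a$. There are
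exactly two of these, so this move also lies in every Markov basis.
\end{proof}

Minimality requires our narrower reading of Type II. For example, a move on rows
labelled $1,2,3$ and columns labelled $4,5,6$ can occupy six distinct
off-diagonal blocks, but it is not needed.

Now let $S_1,\ldots,S_N$ be rectangles, no two of which share a row or a column.
They need not cover all rows or columns. Let $T_1,\ldots,T_Q$ be disjoint sets,
each a union of some of the $S_n$, and consider
\[
 \log p_{ij}=\mu+\alpha_i+\beta_j+\sum_{q=1}^Q\gamma_q1_{T_q}(i,j).
\]
If $S_n$ lies in some $T_q$, give its rows and columns the label $n$. Otherwise
give its rows a label $n'$ and its columns a different label $n''$. Label the
leftover rows $0'$ and the leftover columns $0''$. The nonempty diagonal blocks
are then exactly the $S_n$ contained in some $T_q$. Define Types I--IV from
these labels.

\begin{corollary}[{\cite[Corollary 1]{OT}}]
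The moves of Types I--IV that belong to $\cM_{T_1,\ldots,T_Q}$ are a Markov
basis for $A_{T_1,\ldots,T_Q}$.
\end{corollary}

\begin{proof}
Lemmas \ref{lem:within}--\ref{lem:diag} hold unchanged when some blocks are
empty, because such a block has $z_{kl}=0$ and a rotation uses only the rows and
columns of existing units. Let $x$ and $y$ lie in one fiber. The diagonal
entries of $z$ belonging to each $T_q$ sum to zero. Hence either all $z_{kk}$
vanish, or $z_{kk}>0>z_{ll}$ for two blocks in the same $T_q$. In the latter
case the move of Lemma \ref{lem:diag} preserves the sum over every $T_q$, and
the moves of the other two lemmas always do. We conclude as in Theorem
\ref{th:common}.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

The theorems above are those of Ogawa and Takemura, and the contribution of this
paper lies in the proofs. The proof of Theorem \ref{th:change} is also
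constructive. Given the sufficient statistic of a nonempty fiber, write down the
units \eqref{eq:formula}, subtract their contribution, and repeat. Since
deleting units keeps a table sorted, this produces the sorted table of the fiber
in at most $N+1$ rounds. That table is the unique minimizer of
$\sum ij\,x_{ij}$ on the fiber, and removing descents in any order leads to it.

\end{document}
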